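# Wrapping the Full Conformal Prediction Set with Fewer Fits than Homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many times must a model be refitted before its full conformal prediction set is known to a prescribed accuracy? For convex regularized empirical risk minimization at tolerance $\epsilon$, the approximate homotopy of Ndiaye and Takeuchi uses $O(\epsilon^{-1/2})$ fits for smooth losses and $O(\epsilon^{-1})$ for Lipschitz losses. We first obtain $O(\epsilon^{-1/2})$ for every convex loss of the residual. For smooth losses, we then compute their inner and outer approximations without computing the solution path. The output is always correct, and with noisy labels the expected number of fits is $O(\sqrt n\log(2n)\,\epsilon^{-1/4})$. A lower bound shows that our complexity is optimal up to the logarithm. For a single coverage level, we also give bounds independent of the sample size $n$. They drop to $O(\log^2(1/\epsilon))$ for strongly convex problems, even when the conformal set is not an interval.

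## 1 Introduction

Full conformal prediction [2] turns a regression estimator into a prediction set with finite-sample coverage. Given $\mathcal D_n=(x_i,y_i)_{i\in[n]}$ and a new input $x_{n+1}$, it refits the estimator with each candidate label $z$ and keeps the candidates whose residual looks typical. With real labels, this calls for infinitely many fits.

Ndiaye and Takeuchi [1] made the computation finite for convex problems. For a smooth loss, they cover a range of candidates by $\epsilon$-solutions using $O(\epsilon^{-1/2})$ fits. From these they derive lower and upper bounds on the exact typicalness function, hence inner and outer approximations of the exact conformal set. They also argue that the step size of their homotopy has the best possible order. To our knowledge, this is still the best certified rate for a general convex regularizer.

However, the conformal set depends only on comparisons between residuals. We show that one comparison can be certified on a long interval of candidates by two fits in which a *training* label moves together with the candidate.

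**Contributions.** The table gives the number of fits. The last three new bounds are expectations under a density condition on the labels, which is never needed for correctness.

| Output | Problem | Bound in [1] | This paper |
|---|---|---|---|
| Path of $\epsilon$-solutions | Lipschitz loss | $\epsilon^{-1}$ | $\epsilon^{-1/2}$, for any convex loss |
| Typicalness function (all levels) | smooth loss | $\epsilon^{-1/2}$ | $\min\{\epsilon^{-1/2},\sqrt n\log(2n)\,\epsilon^{-1/4}\}$ |
| One conformal set | smooth loss | $\epsilon^{-1/2}$ | $\epsilon^{-5/12}\sqrt{\log(1/\epsilon)}$, for all $n$ |
| One conformal set | smooth loss, strong convexity | $\epsilon^{-1/2}$ | $\log^2(1/\epsilon)$, for all $n$ |

The second row is our main result (Theorem 2). Theorem 3 shows that it is optimal in both $n$ and $\epsilon$ up to $\log(2n)$, and that $\epsilon^{-1/2}$ cannot be improved without an assumption on the labels.

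**Notation.** We write $[n]=\{1,\dots,n\}$, $X=[x_1,\dots,x_{n+1}]^\top$ and $Y_z=(y_1,\dots,y_n,z)$. The canonical basis of $\mathbb R^{n+1}$ is $(e_j)$, and $e=e_{n+1}$. For a function of the label vector, $H(z)$ means $H(Y_z)$, and $\Delta H(I)=H(b)-H(a)$ when $I=[a,b]$. The Lebesgue measure of $I$ is $|I|$, and $I^+$ is the concentric interval of length $3|I|$. In theorems and proofs, the constants in $O(\cdot)$ and $\lesssim$ are absolute.

## 2 Background and Problem Setup

The loss is $\ell(a,b)=f(a-b)$, where $f:\mathbb R\to[0,\infty)$ is convex and $f(0)=0$. This form is slightly less general than that of [1], but includes the power, logcosh and Linex losses used there. The regularizer $\Omega$ is closed, proper, convex and bounded below. For $Y\in\mathbb R^{n+1}$, set
$$P_Y(\beta)=\sum_{i=1}^{n+1}f(Y_i-x_i^\top\beta)+\lambda\Omega(\beta),\qquad F(Y)=\min_{\beta\in\mathbb R^p}P_Y(\beta),$$
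where the minimum is assumed to be attained. The function $F$ is convex, and the dual objective is
$$D_Y(g)=\langle g,Y\rangle-F^*(g),\qquad F^*(g)=\sum_i f^*(g_i)+\lambda\Omega^*(X^\top g/\lambda).$$

An *$\epsilon$-solution* is a pair with $\mathrm{Gap}_Y(\beta,g):=P_Y(\beta)-D_Y(g)\le\epsilon$. A *fit* at $Y$ returns an $(\epsilon/256)$-solution, and we measure complexity by the number $N$ of fits. Candidates lie in $\mathcal Z=[y_{\min},y_{\max}]$, of length $L$.

When $f$ is $\nu$-smooth, $F^*$ is $1/\nu$-strongly convex. Hence $F$ is differentiable, and its gradient $\hat g(Y)=(f'(Y_i-x_i^\top\hat\beta))_i$ is the dual optimum. Moreover,
$$\|\hat g(Y)-\hat g(Y')\|^2\le\nu\langle \hat g(Y)-\hat g(Y'),Y-Y'\rangle,\qquad \|g-\hat g(Y)\|^2\le2\nu\,\mathrm{Gap}_Y(\beta,g).\tag{1}$$
The first inequality is cocoercivity [12, Theorem 18.15], and the second is [1, Lemma 2].

### 2.1 Conformal Prediction

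For smooth losses we use the gradient scores $\hat R_i=|\hat g_i|$ of [1]. If $f$ is even and strictly convex, they give the same conformal set as the absolute residuals. For $\gamma\in\mathbb R$, let
$$\hat\pi_\gamma(z)=\frac{1+\#\{j\in[n]:\hat R_j(z)\ge\hat R_{n+1}(z)-\gamma\}}{n+1},\qquad \hat\Gamma_\gamma=\{z\in\mathcal Z:\hat\pi_\gamma(z)>\alpha\}.$$
Then $\hat\pi=\hat\pi_0$ is the exact typicalness function, and $\hat\Gamma=\hat\Gamma_0$ is the exact conformal set restricted to $\mathcal Z$. We take $\alpha\in[1/(n+1),1)$, since smaller levels give $\hat\Gamma=\mathcal Z$.

A *$\delta$-enclosure* of $\hat\pi$, respectively of $\hat\Gamma$, is a pair such that
$$\hat\pi_{-\delta}\le\underline\pi\le\hat\pi\le\overline\pi\le\hat\pi_\delta\ \text{ on }\mathcal Z,\qquad\text{respectively}\qquad \hat\Gamma_{-\delta}\subset\underline\Gamma\subset\hat\Gamma\subset\overline\Gamma\subset\hat\Gamma_\delta .$$
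The first yields the second at every level. For exchangeable data, $\overline\Gamma$ inherits the coverage bound $1-\alpha-\mathbb P(y_{n+1}\notin\mathcal Z)$ from $\hat\Gamma$. We put
$$\delta=\sqrt{2\nu\epsilon},\qquad T=\nu L/\delta=L\sqrt{\nu/(2\epsilon)},$$
and assume $T\ge2$. In these terms, [1] computes an $O(\delta)$-enclosure with order $T$ fits.

**Existing Approaches.** Exact algorithms exist for Ridge [3] and Lasso [4], and a predictor-corrector method handles $\ell_1$-regularized smooth losses [9]. Root-finding [5] needs only logarithmically many fits, but it assumes that $\hat\Gamma$ is an interval and that one of its points has been found. Stability methods [6, 7, 8] enclose $\hat\Gamma$ with one fit, at an accuracy fixed by the stability bound. Discretization [10] and the tournament correction [11] produce different prediction sets. The latter, which guarantees coverage $1-2\alpha$, shares with our method the idea of modifying one training point along with the test point.

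### 2.2 Noisy Labels

**Assumption A.** The range $\mathcal Z$ is fixed in advance. Given the features and the other training labels, each $y_j$ has a density $p$ such that
$$p(y)\le\frac K{2h}\int_{y-h}^{y+h}p(u)\,du\qquad\text{for all }y\in\mathbb R\text{ and }0<h\le L.$$

**Examples.** A Gaussian density with standard deviation $\sigma$ is at least $e^{-1/2}p(y)$ on an interval of length $\sigma$ with endpoint $y$. It therefore satisfies the condition with $K=4\max\{1,L/\sigma\}$. The condition is preserved by mixtures, so it covers arbitrary labels with added independent Gaussian noise. Theorem 2 uses only $h=L$. For that theorem, any conditional density bounded by $\rho$ and supported in $\mathcal Z$ suffices, with $K=2\rho L$.

Such assumptions come from smoothed analysis [17, 18], which was applied to the Lasso regularization path with perturbed features in [19].

## 3 Homotopy Algorithm for Any Convex Loss

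We first remove the smoothness assumption from the path computation, by interpolating both the primal and the dual vectors.

> **Algorithm 1: interpolated homotopy.** Start with the interval $\mathcal Z$.
> 1. For the current interval $[a,b]$, obtain $(\epsilon/2)$-solutions $(\beta_a,g_a)$ and $(\beta_b,g_b)$, reusing earlier fits. Let $s_a,s_b$ be the last coordinates of $g_a,g_b$.
> 2. If $(b-a)(s_b-s_a)\le2\epsilon$, interpolate the two pairs linearly on $[a,b]$. Otherwise, recurse on both halves.

**Theorem 1.** *Let $V=F(y_{\max}+L)-F(y_{\max})+F(y_{\min}-L)-F(y_{\min})$. Algorithm 1 returns an $\epsilon$-solution for every $z\in\mathcal Z$, with*
$$N\le2+6\sqrt{V/\epsilon}.$$
*If $f$ is $\nu$-Lipschitz, then $V\le2\nu L$. If $f$ is $\nu$-smooth, then $V\le L\,\Delta\hat g_{n+1}(\mathcal Z^+)\le3\nu L^2$. For any $f$, we have $V\le f(2L)+f(-2L)$ whenever $\mathcal Z$ contains the prediction at $x_{n+1}$ of the model fitted on $\mathcal D_n$.*

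For least absolute deviation and quantile regression, this replaces the $O(1/\epsilon)$ fits of [1] by $O(1/\sqrt\epsilon)$.

**Related Works on Path Approximation.** Algorithm 1 is a primal-dual version, with inexact evaluations, of the sandwich algorithm for convex functions [13]. The same rate is known for regularization paths [14, 15], and faster path-following is possible under higher-order smoothness [16].

## 4 Computing a Conformal Prediction Set without the Path

From now on $f$ is $\nu$-smooth. In algorithms, lemmas and upper-bound proofs, we divide the labels and parameters by $L$ and the objective by $\nu L^2$. Thus $\nu=L=1$ and $\delta=1/T$. Define
$$s=\hat g_{n+1},\qquad \mathcal V=\{e\pm e_j:j\in[n]\},\qquad G_v=\langle v,\hat g\rangle\quad(v\in\mathcal V).$$
By (1), $z\mapsto s(z)$ is nondecreasing and $1$-Lipschitz. A tilde denotes a quantity computed from a fit.

### 4.1 Comparing Two Scores on an Interval

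A *mark* for $v$ at $z$ is a true statement among "$G_v(z)>0$", "$G_v(z)<0$" and "$|G_v(z)|<\delta$", written $+$, $-$ and $0$. Observe that
$$\hat R_{n+1}^2-\hat R_j^2=G_{e+e_j}G_{e-e_j},\qquad |\hat R_{n+1}-\hat R_j|=\min_\pm|G_{e\pm e_j}|.\tag{2}$$
Marks for all $v$ and $z$ therefore give a $\delta$-enclosure. In $\underline\pi$ we count the indices $j$ with marks of opposite signs, and in $\overline\pi$ we also count those with a mark $0$.

Algorithm 1 at tolerance $\epsilon/64$ determines every $G_v$ within $\delta/4$, so it provides all marks with $O(T)$ fits. We use it as a *safeguard*: once another procedure exceeds $T$ fits, we stop it and run Algorithm 1. This multiplies the cost by at most a constant.

The function $G_v$ may oscillate in $z$, but it is monotone in the direction $v$. The next lemma, an instance of cyclic monotonicity [20, §24], exploits this.

**Lemma 1.** *For an interval $I$, points $z,\zeta\in I$ and $t>0$,*
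$$G_v(Y_\zeta-tv)-\frac{|I|\,\Delta s(I)}t\le G_v(z)\le G_v(Y_\zeta+tv)+\frac{|I|\,\Delta s(I)}t .$$

The error term is quadratic in $|I|$. This is what allows intervals of length about $\sqrt\delta$, where a Lipschitz bound requires length $\delta$.

> **Algorithm 2: `resolve`$(v,I)$, with $I=[a,b]$.**
> 1. Fit at $Y_a$ and $Y_b$. Set $t=8|I|\,(\tilde s(b)-\tilde s(a)+\delta/2)/\delta$.
> 2. Draw $\zeta$ uniformly in $I$ and fit at $Y_\zeta\pm tv$. Set $G^\pm=\tilde G_v(Y_\zeta\pm tv)\pm\delta/4$.
> 3. Mark $I$ with $+$ if $G^->0$, with $-$ if $G^+<0$, or with $0$ if $-\delta<G^-$ and $G^+<\delta$.
> 4. If no test succeeds, recurse on both halves of $I$.

### 4.2 Wrapping the Exact Typicalness Function

To obtain the right dependence on $n$, we call `resolve` only where two scores are close.

> **Algorithm 3 (run with the safeguard).** Fit on the grid of step $1/n$ in $\mathcal Z$, and set $\tau=4/n$. For each $v\in\mathcal V$:
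> 1. Scan the grid from left to right. When no window is open, open one at the next point with $|\tilde G_v|\le\tau$. Close it at the first later point with $|\tilde G_v|>2\tau$, or at $y_{\max}$.
> 2. Mark each cell outside the windows with the sign of $\tilde G_v$ at its left endpoint.
> 3. Call `resolve`$(v,J)$ for each window $J$ of positive length.

**Theorem 2.** *For every dataset, Algorithm 3 returns a $\delta$-enclosure of $\hat\pi$ with $O(T)$ fits. Under Assumption A,*
$$\mathbb E N=O\Big(\min\big\{T,\ \sqrt{KnT}\,\log(2n)\big\}\Big).$$

**Complexity.** The expectation is over the labels and the draws of $\zeta$. Since $\sqrt T=(\nu L^2/2\epsilon)^{1/4}$, the exponent of [1] is halved. The bound does not depend on $p$, $X$, $\lambda$ or $\Omega$. The gain appears once $T$ exceeds $Kn\log^2(2n)$, and the next result shows that a threshold of order $n$ is unavoidable.

**Lower Bound.** Consider algorithms that know the data, $f$ and $\lambda$, and learn about $\Omega$ only through fits at label vectors of their choice. The fits may be exact and may include the optimal value. An algorithm is *correct* if, for every $\Omega$, it outputs a $\delta$-enclosure with probability one.

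**Theorem 3.** *Let $f(r)=r^2/2$, $\lambda=1$ and $\mathcal Z=[0,5]$. There is an absolute $c>0$ such that the following hold for all $n$, $\alpha$ and $T\ge1/c$.*

*(a) For some fixed design, regularizer and independent uniform labels, satisfying Assumption A with $K=10$, every correct algorithm for $\hat\pi$ has $\mathbb EN\ge c\min\{T,\sqrt{nT}\}$. If $T\ge n/c$, every correct algorithm for $\hat\Gamma$ has $\mathbb EN\ge c\sqrt{T/n}$.*

*(b) For some deterministic data and regularizer, every correct algorithm for $\hat\Gamma$ has $N\ge cT$ almost surely.*

Thus the exponent $1/4$ is optimal for each $n$, even at a single level. Since a path yields an enclosure, (b) also shows that the exponent in Theorem 1 is optimal.

### 4.3 Wrapping a Single Conformal Set

At one level, the dependence on $n$ can be removed. Let $k=\lfloor\alpha(n+1)\rfloor$, let $q$ be the $k$-th largest of $\hat R_1,\dots,\hat R_n$, and put
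$$\psi=\hat R_{n+1}-q,\qquad M(Y,w)=\#\{j\in[n]:|\hat R_j(Y)-\hat R_{n+1}(Y)|\le w\}.$$
Then $\hat\Gamma_\gamma=\{z\in\mathcal Z:\psi(z)\le\gamma\}$. The next lemma shows that few scores are close to the test score near the boundary of this set, except around four values of $s$.

**Lemma 2.** *For any training labels and $w>0$, there is a set $\Sigma_w\subset s(\mathcal Z^+)$ of at most four points with the following property. If $z\in\mathcal Z^+$, $|\psi(z)|\le w$ and $D(z):=\mathrm{dist}(s(z),\Sigma_w)>4w$, then $M(z,w)\le12/D(z)$. If also $s'\ge1/\kappa$ almost everywhere, then $M(z,w)\le8\kappa$.*

**Assumption B.** For all $Y$, $u\ge0$ and $v\in\mathcal V\cup\{e\}$, we have $\langle v,\hat g(Y+uv)-\hat g(Y)\rangle\ge\nu u/\kappa$.

Suppose that $f$ is $\mu$-strongly convex. If $\Omega$ is $\gamma$-strongly convex, as for the elastic net, Assumption B holds with $\kappa=\nu/\mu+\nu\max_i\|x_i\|^2/(\lambda\gamma)$. For arbitrary $\Omega$, it holds with $\kappa=\nu/(\mu\min_v\mathrm{dist}(v,\mathrm{range}\,X)^2)$ whenever this is finite. Both claims are checked in Appendix A.3.

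**Theorem 4.** *There are two algorithms that, for every dataset, return a $\delta$-enclosure of $\hat\Gamma$ with $O(T)$ fits, and satisfy respectively:*

*(a) under Assumption A, $\ \mathbb EN=O\big(T^{5/6}\sqrt{K\log T}\big)$;*

*(b) under Assumptions A and B, $\ \mathbb EN=O(K\kappa^3\log^2T)$ and $\ \mathbb E|\overline\Gamma\setminus\underline\Gamma|=O(K\kappa^3L\log T/T)$.*

The algorithms are given with the proof, and neither uses $K$ or $\kappa$. We do not know whether the exponent $5/6$ is optimal among bounds independent of $n$.

## References

1. E. Ndiaye, I. Takeuchi. Computing full conformal prediction set with approximate homotopy. NeurIPS, 2019.
2. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
3. I. Nouretdinov, T. Melluish, V. Vovk. Ridge regression confidence machine. ICML, 2001.
4. J. Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. Biometrika, 2019.
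5. E. Ndiaye, I. Takeuchi. Root-finding approaches for computing conformal prediction set. Machine Learning, 2023.
6. E. Ndiaye. Stable conformal prediction sets. ICML, 2022.
7. K. Lee, Y. Zhang. Leave-one-out stable conformal prediction. arXiv:2504.12189.
8. D. L. Razafindrakoto, A. Celisse, J. Lacaille. Approximate full conformal prediction in an RKHS. arXiv:2601.13102.
9. E. K. Guha, E. Ndiaye, X. Huo. Conformalization of sparse generalized linear models. ICML, 2023.
10. W. Chen, K.-J. Chun, R. F. Barber. Discretized conformal prediction for efficient distribution-free inference. Stat, 2018.
11. A. Bhattacharyya, B. Zhang, R. F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
12. H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
13. G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. Computing, 1992.
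14. J. Giesen, S. Laue, J. Mueller, S. Swiercy. Approximating concavely parameterized optimization problems. NeurIPS, 2012.
15. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.
16. H. Liu, P. Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812.
17. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
18. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
19. Y. Li, Y. Singer. The well tempered Lasso. ICML, 2018.
20. R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
21. B. Shubert. A sequential method seeking the global maximum of a function. SIAM J. Numer. Anal., 1972.
22. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix: Proofs

### A.1 Homotopy for Any Convex Loss

**Proof of Theorem 1.** The function $\mathrm{Gap}_{Y_z}(\beta,g)+zg_{n+1}$ is jointly convex in $(z,\beta,g)$. At $z=(1-\theta)a+\theta b$, the interpolated pair therefore has gap at most
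$$\epsilon/2+\theta(1-\theta)(b-a)(s_b-s_a).$$
This is at most $\epsilon$ on every accepted interval.

By weak duality, $F(z)\ge F(b)-\epsilon/2+(z-b)s_b$ for all $z$, and likewise at $a$. Hence a split interval of length $l$ satisfies
$$[F(b+l)-F(b)]-[F(a)-F(a-l)]\ge l(s_b-s_a)-\epsilon>\epsilon.$$
By convexity, the left side is nonnegative for every interval. Its sum over the $2^d$ intervals of depth $d$ telescopes and, again by convexity, is at most
$$2[F(y_{\max}+l)-F(y_{\max})+F(y_{\min}-l)-F(y_{\min})]\le2^{1-d}V.$$
The number of splits is thus at most $\sum_{d\ge0}\min\{2^d,2^{1-d}V/\epsilon\}\le4\sqrt{2V/\epsilon}$, and each split costs one fit.

If $f$ is $\nu$-Lipschitz, so is $z\mapsto F(z)$. If $f$ is smooth, its derivative $\hat g_{n+1}$ is nondecreasing and $\nu$-Lipschitz. This gives the first two bounds on $V$. For the last, let $P^\star$ and $z_0$ be the optimal value and the prediction obtained from $\mathcal D_n$, and use $P^\star\le F(z)\le P^\star+f(z-z_0)$. ∎

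### A.2 The Typicalness Function

The quantities $G_v$, $\hat R_j-\hat R_{n+1}$ and $\psi$ are $\sqrt2$-Lipschitz functions of $\hat g$. By (1), $\hat g$ is $1$-Lipschitz and a fit has error at most $\delta/16$. We will repeatedly use the following consequence.

> **(L)** Each of these quantities is computed within $\delta/8$ by a fit, and changes by at most $2|u|$ when $Y$ moves by $ue$ or by $uv'$ with $v'\in\mathcal V$.

**Proof of Lemma 1.** With $Y'=Y_\zeta+tv$, add the convexity inequalities
$$\begin{aligned}F(Y')&\ge F(z)+(\zeta-z)s(z)+tG_v(z),\\ F(\zeta)&\ge F(Y')-tG_v(Y'),\\ F(z)&\ge F(\zeta)+(z-\zeta)s(\zeta).\end{aligned}$$
This gives $t\,(G_v(z)-G_v(Y'))\le(\zeta-z)(s(\zeta)-s(z))\le|I|\Delta s(I)$. Replacing $v$ by $-v$ gives the lower bound. ∎

All expectations below are conditional on the features. For a measurable $B\subset\mathbb R^{n+1}$, define $\Lambda(B)=\mathbb E|\{z\in\mathbb R:Y_z\in B\}|$.

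**Lemma 3.** *Suppose Assumption A holds. Let $v\in\mathcal V$, $0<h\le1$, and let $B,E$ be measurable. Assume that $|\{u:Y+uv\in B\}|\le r$ for every $Y$, and that $Y+uv\in E$ whenever $Y\in B$ and $|u|\le h$. Then $\Lambda(B)\le\frac{Kr}{2h}\Lambda(E)$.*

**Proof.** Write $v=e\pm e_j$ and condition on the other training labels. On the $(y_j,z)$-plane, $\Lambda$ has density $p(y_j)$. Use the coordinates $(y_j,z)=(c\pm u,u)$, which preserve area. Each fixed $c$ gives a line parallel to $v$. At every point of $B$ on this line, Assumption A gives $p\le\frac K{2h}\int p\,\mathbb 1_E\,du$. Integrate over these points, then over $c$ and the other labels. ∎

Define the sets, increasing in $t$,
$$B_v(t)=\{Y:\ G_v(Y-tv)<c<G_v(Y+tv)\text{ for some }c\in\{-\delta/2,\delta/2\}\}.$$
Since $G_v$ is nondecreasing along $v$,
$$|\{u:Y+uv\in B_v(t)\}|\le4t\quad\text{for every }Y.\tag{3}$$

**Lemma 4.** *Algorithm 2 terminates and its marks are correct. Suppose it is called on a random family $\mathcal W$ of pairs $(v,J)$, chosen before any $\zeta$ is drawn, in which intervals with the same $v$ have disjoint interiors. Let*
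$$Z(t)=\sum_{(v,J)\in\mathcal W}|\{z\in J:Y_z\in B_v(t)\}|.$$
*Assume that $\sum_{\mathcal W}\Delta s(J)\le S$ and $\sum_{\mathcal W}|J|\le U$ surely, and that $\mathbb EZ(t)\le At$ for all $t>0$, where $S,U\ge1$ and $A\le T$. Then the expected number of fits is*
$$O\big(\mathbb E\#\mathcal W+\sqrt{SAT}\log(2U)\big).$$

**Proof.** *Correctness.* The step chosen on $I$ satisfies
$$8|I|\Delta s(I)/\delta<t\le t(I):=8|I|(1+\Delta s(I)/\delta).$$
Lemma 1 and (L) give $G^-\le G_v\le G^+$ on $I$, so the marks are correct.

If $I$ is split, then either $G^-\le0$ and $G^+\ge\delta$, or $G^-\le-\delta$ and $G^+\ge0$. In the first case, $G_v(Y_\zeta-tv)\le3\delta/8$ and $G_v(Y_\zeta+tv)\ge5\delta/8$. The second case is symmetric. With (L), a split thus implies
$$Y_\zeta\in B_v(t(I))\qquad\text{and}\qquad t(I)\ge\delta/16.$$
Each bisection at least halves $t(I)$, so the depth is bounded.

*Reduction to heavy intervals.* Fix the labels and $\mathcal W$. Call a dyadic subinterval $I$ of a window $(v,J)$ *heavy* if $t(I)\ge\delta/16$ and $Y_z\in B_v(t(I))$ on more than a quarter of $I$. Let $H$ be the number of heavy intervals and $Q$ the number of visited intervals, both summed over $\mathcal W$.

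Given the past, a visited interval that is not heavy is split with probability at most $1/4$. Hence $\mathbb EQ\le\#\mathcal W+2H+\mathbb EQ/2$, that is, $\mathbb EQ\le2\#\mathcal W+4H$. Each visit costs at most four fits.

*Counting heavy intervals.* For a power of two $t\ge\delta/16$, let $H_t$ count the heavy intervals with $t/2<t(I)\le t$. Within a window, no two of them are nested. Their total length is therefore at most $4Z(t)$, and their total increment of $s$ is at most $\min\{S,4Z(t)\}$. Each satisfies $|I|>t/32$ or $|I|\Delta s(I)>\delta t/32$. By Cauchy–Schwarz,
$$H_t\lesssim Z(t)/t+\sqrt{T\,Z(t)\min\{S,Z(t)\}/t}.$$
Now average over the labels and $\mathcal W$. Since $\mathbb EZ(t)\le\min\{At,U\}$, Jensen's inequality gives
$$\mathbb EH_t\lesssim\min\{A,U/t\}+\sqrt T\min\{A\sqrt t,\ \sqrt{SA},\ \sqrt{SU/t}\}.$$
The second term decays geometrically below $t=S/A$ and above $t=U/A$, so its sum over $t$ is $O(\sqrt{SAT}\log(2U))$. The first term sums to $O(A\log(2UT/A))$, which is $O(\sqrt{AT}\log(2U))$ because $A\le T$. ∎

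**Proof of Theorem 2.** The safeguard gives $N=O(T)$. It is always triggered if $n\ge T$, so assume $\delta\le1/n$. By (L), the marks outside the windows are correct, and Lemma 4 handles the others.

By (L) again, $|G_v|\le3\tau$ on each window of $v$, and $|\Delta G_v(J)|\ge\tau/2$ for each window except possibly the last. Differentiating (1) in $z$ gives $\sum_{j\le n}(\hat g_j')^2\le s'$ almost everywhere. Put $d_v=(s'/2-G_v')_+$. Where $s'>0$,
$$\sum_{v\in\mathcal V}d_v=\sum_{j\le n}\big(|\hat g_j'|-s'/2\big)_+\le\sum_{j\le n}\frac{(\hat g_j')^2}{2s'}\le\frac12,$$
and where $s'=0$ the sum vanishes.

Clip $G_v$ to $[-3\tau,3\tau]$. The clipped function has derivative at least $-d_v$, so its total variation on $\mathcal Z$ is at most $6\tau+2\int_{\mathcal Z} d_v$. Summing over the $2n$ directions,
$$\sum_{(v,J)\in\mathcal W}|\Delta G_v(J)|\le12n\tau+1=49.$$
Consequently $\#\mathcal W\le2n+98/\tau\le27n$. Since $s'\le2G_v'+2d_v$, we also get $\sum_{\mathcal W}\Delta s(J)\le99$.

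Apply Lemma 3 with $h=1$, $B=B_v(t)\cap\{Y_{n+1}\in\mathcal Z\}$ and $E=\{Y_{n+1}\in\mathcal Z^+\}$. By (3), $\Lambda(B)\le6Kt$, so $\mathbb EZ(t)\le12Knt$. If $12Kn\le T$, Lemma 4 with $S=99$, $U=2n$ and $A=12Kn$ proves the claim. Otherwise $T\lesssim\sqrt{KnT}$, and the safeguard proves it. ∎

### A.3 A Single Conformal Set

**Proof of Lemma 2.** The set $\{z\in\mathcal Z^+:|\psi(z)|\le w\}$ is the union of two compact parts, on which $s\ge0$ and $s\le0$. Let $\Sigma_w$ consist of the extreme values of $s$ on the nonempty parts.

Given $z$ as in the statement, let $z_1$ minimize and $z_2$ maximize $|s|$ on its part. Put $D_i=|s(z_i)-s(z)|\ge D(z)>4w$. By monotonicity, $z$ lies between $z_1$ and $z_2$. By (1), at most $m_i=4|z_i-z|/D_i$ indices $j$ satisfy $|\hat R_j(z_i)-\hat R_j(z)|>D_i/2$.

At least $k$ indices have $\hat R_j(z_2)\ge q(z_2)\ge|s(z)|+D_2-w$. All but at most $m_2$ of them have $\hat R_j(z)>|s(z)|+w$. Likewise, at least $n-k+1$ indices have $\hat R_j(z_1)\le|s(z)|-D_1+w$, and all but at most $m_1$ of them have $\hat R_j(z)<|s(z)|-w$. Hence $M(z,w)\le m_1+m_2$. The two claims follow from $|z_2-z_1|\le3$ and from $D_i\ge|z_i-z|/\kappa$. ∎

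**Proof of Theorem 4(a).** *Algorithm.* Let $m=\lceil T^{1/3}/\log T\rceil\le T$ and $\tau=4/m$. Divide $\mathcal Z$ into $m$ equal cells. For each cell $I$, fit at its left endpoint and let $\tilde M(I)=\#\{j\in[n]:|\tilde R_j-\tilde R_{n+1}|\le4\tau\}$. With the safeguard in place, distinguish three cases.

- If $|\tilde\psi|>\tau$, then $\psi$ has the sign of $\tilde\psi$ on $I$, which decides the cell.
- Otherwise, if $\tilde M(I)>m$, call $I$ *dense*. Obtain all its marks from Algorithm 1, run on $I$ at tolerance $\epsilon/64$.
- Otherwise, call $I$ *sparse*. Run `resolve`$(v,I)$ for each $v$ with $|\tilde G_v|\le\tau$, and mark the other directions with the sign of $\tilde G_v$.

Correctness follows from (L), Theorem 1 and Lemma 4. For $z$ in a dense or sparse cell $I$, (L) also gives
$$|\psi(z)|\le2\tau,\qquad M(z,3\tau)\le\tilde M(I)\le M(z,5\tau).$$
Lemma 2 with $w=5\tau$ then shows that
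$$\tilde M(I)\le12/D(z)<m\quad\text{whenever }D(z)>80/m.\tag{4}$$

*Dense cells.* By (4), $s(I^+)$ lies within $81/m$ of $\Sigma_w$ for each dense $I$. The interiors of the intervals $I^+$ overlap at most three times, so $\sum_{\text{dense}}\Delta s(I^+)\lesssim1/m$. By Theorem 1 and Cauchy–Schwarz, these cells cost
$$\sum_{\text{dense}}O\big(1+T\sqrt{\Delta s(I^+)/m}\big)=O(m+T/\sqrt m).$$

*Sparse cells.* By (2), a sparse cell starts at most $2\tilde M(I)$ calls. Thus $\#\mathcal W\le2m^2$, and we may take $U=2m$. By (4) and the change of variable $z\mapsto s(z)$,
$$\sum_{\mathcal W}\Delta s(J)\le2\int_{\mathcal Z}\min\{m,80/D(z)\}\,s'(z)\,dz\lesssim\log(2m).$$
Apply Lemma 3 with $h=1/m$ to
$$\begin{aligned}B&=B_v(t)\cap\{Y_{n+1}\in\mathcal Z,\ |G_v|\le2\tau,\ M(Y,3\tau)\le m\},\\E_v&=\{Y_{n+1}\in\mathcal Z^+,\ |G_v|\le5\tau/2,\ M(Y,5\tau/2)\le m\}.\end{aligned}$$
Its hypotheses follow from (3) and (L). By (2), each $Y$ lies in at most $2m$ sets $E_v$. Hence $\sum_v\Lambda(E_v)\le6m$ and $\mathbb EZ(t)\le12Km^2t$.

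Lemma 4, or the safeguard if $12Km^2>T$, now gives
$$\mathbb EN\lesssim m^2+m\sqrt{KT}\,\log^{3/2}(2m)+T/\sqrt m\lesssim T^{5/6}\sqrt{K\log T}.\qquad∎$$

**Proof of Theorem 4(b).** *Algorithm.* We use bisection with a Lipschitz exclusion test, as in global optimization [21]. Starting from $I=\mathcal Z$, fit at the left endpoint of $I$.

- If $|\tilde\psi|>2|I|+\delta/8$, the sign of $\psi$ on $I$ is known.
- Otherwise, if $|I|\le\delta/8$, then $|\psi|<\delta$ on $I$. Include $I$ in $\overline\Gamma$ only.
- Otherwise, recurse on both halves.

By (L), this is correct, and it uses $O(T)$ fits. A split interval of length $l$ lies in $\{|\psi|\le6l\}$, and there are $O(\log T)$ possible lengths. Both claims therefore follow from
$$\Lambda(C_r)\lesssim K\kappa^3r\log(2+1/r),\qquad C_r=\{Y:Y_{n+1}\in\mathcal Z,\ |\psi(Y)|\le r\}.\tag{5}$$

*Proof of (5).* Since $K,\kappa\ge1$, we may assume $r\le1/4$. Lemma 2 and $s'\ge1/\kappa$ give, for all training labels and $w>0$,
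$$|\{z\in\mathcal Z^+:|\psi(z)|\le w,\ M(z,w)>8\kappa\}|\le32\kappa w.\tag{6}$$
So the points of $C_r$ with $M(Y,4r)>8\kappa$ contribute at most $128\kappa r$.

For any other $Y\in C_r$, consider the scales $4r,8r,\dots$, ending with the first one that is at least $1$. Let $w$ be the largest with $M(Y,w)\le8\kappa$. Then $w\ge1$ or $M(Y,2w)>8\kappa$. By (2), applied to an index attaining $q$, some $v$ has $|G_v(Y)|\le r$.

Let $B_{v,w}$ be the set of these points with scale $w$ and $|G_v|\le r$. By Assumption B, $|\{u:Y+uv\in B_{v,w}\}|\le2\kappa r$ for every $Y$. By (L), moving a point of $B_{v,w}$ by $uv$ with $|u|\le w/8$ leads into the set $E_{v,w}$ defined by
$$Y_{n+1}\in\mathcal Z^+,\quad |G_v|\le w/2,\quad|\psi|\le w/2,\quad M(Y,w/2)\le8\kappa,\quad\big(w\ge1\text{ or }M(Y,3w)>8\kappa\big).$$
For fixed $w$, each $Y$ lies in at most $16\kappa$ of these sets. Their union has $\Lambda$-measure at most $96\kappa w$. This follows from (6) at scale $3w$ if $w<1$, and from $|\mathcal Z^+|=3$ otherwise.

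Lemma 3 with $h=w/8$ yields $\sum_v\Lambda(B_{v,w})\lesssim K\kappa^3r$. Summing over the scales proves (5). ∎

**Sufficient conditions for Assumption B.** Let $f$ be $\mu$-strongly convex and $\Omega$ be $\gamma$-strongly convex, with $\gamma\ge0$. For $u>0$, write the difference between minimizers at $Y+uv$ and $Y$ as $ub$. Strong monotonicity of $f'$ and $\partial\Omega$, together with $X^\top\hat g\in\lambda\partial\Omega(\hat\beta)$, gives
$$\langle v,\hat g(Y+uv)-\hat g(Y)\rangle\ge u\big(\mu\|v-Xb\|^2+\lambda\gamma\|b\|^2\big).$$
The bracket is at least $\mu\,\mathrm{dist}(v,\mathrm{range}\,X)^2$. If $\gamma>0$, apply Cauchy–Schwarz to $\|v\|^2=\langle v,v-Xb\rangle+\langle X^\top v,b\rangle$. The bracket is then at least
$$\frac{\|v\|^4}{\|v\|^2/\mu+\|X^\top v\|^2/(\lambda\gamma)}\ge\Big(\frac1\mu+\frac{\max_i\|x_i\|^2}{\lambda\gamma}\Big)^{-1}.$$

### A.4 The Lower Bound

**Proof of Theorem 3.** Here $\delta=5/T$. Following the classical method for oracle lower bounds [22], we hide independent bumps in the objective.

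*The regularizers.* Fix a $C^2$ function $\phi_0$ supported in $[-2/5,2/5]$, equal to a constant $c_0\in(0,1/2]$ on $[-1/4,1/4]$, and satisfying $|\phi_0|,|\phi_0'|,|\phi_0''|\le1/2$. For signs $(\sigma_i)_{i\in\mathbb Z}$, let $\phi(x)=\sum_i\sigma_i\phi_0(x-i)$. Given $h,\eta>0$, write $\beta=(u,w)\in\mathbb R\times\mathbb R^m$, $x=u/h$ and $\omega=w/\eta$. Define
$$\Omega(u,w)=h^2\Big(\frac{x^2+\|\omega\|^2}2+\phi(x)\prod_{j=1}^m\sin\omega_j\Big)\quad\text{if }\omega\in[-\pi/2,\pi/2]^m,$$
and $\Omega=+\infty$ otherwise.

The product equals $\mathbb E\cos\sum_j\varepsilon_j(\omega_j-\pi/2)$ for independent uniform signs $\varepsilon_j$. Its first and second derivatives in a direction $d$ are thus bounded by $\|d\|$ and $\|d\|^2$. The second derivative of $\phi(x)\prod_j\sin\omega_j$ in a direction $(a,d)$ is then at most $(|a|+\|d\|)^2/2\le a^2+\|d\|^2$ in absolute value. Hence $\Omega$ is convex.

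*Decisive bumps.* Fix the signs and the data. Call $i$ *decisive* if no output is a $\delta$-enclosure both before and after flipping $\sigma_i$. A minimizer with $|u/h-i|\ge1/2$ remains a local, hence global, minimizer after the flip, with the same residuals and value. Minimizers are unique because the designs below are injective. A correct algorithm must therefore, almost surely, make a fit with $|u/h-i|<1/2$ for each decisive $i$. So $N$ is at least the number of decisive indices.

We identify minimizers through the condition $X^\top\hat g\in\partial\Omega(\beta)$, where $\hat g=Y-X\beta$.

*Part (a).* Set
$$m=\min\{n,\lfloor c_1/\delta\rfloor\},\qquad\eta=\frac1{16m},\qquad\xi=\frac{4\delta}{c_0},\qquad h=\sqrt{\xi\eta}.$$
Choose the absolute constant $c_1$ so small that $h/\eta=\sqrt{64m\delta/c_0}\le c_0/4$. Then $\xi\le h/4$ and $\xi\le c_0\eta/32$. The design is
$$x_j^\top\beta=-w_j\ \ (j\le m),\qquad x_j=0\ \ (m<j\le n),\qquad x_{n+1}^\top\beta=u+\sum_jw_j.$$
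The labels are independent, uniform on $[1,2]$ for $j\le m$ and on $[10,11]$ for $j>m$.

Call $j\le m$ *isolated* if $|y_l-y_j|\ge4\eta$ for all $l\ne j$. Take such a $j$ and an integer $i$ with $|ih-y_j|\le c_0\eta/4$. For $l\in[m]\setminus\{j\}$, put $w_l=\frac{\pi\eta}2\mathrm{sign}(y_j-y_l)$. Consider the candidate
$$z=3ih-y_j+\sum_{l\ne j}w_l\in\mathcal Z,$$
which does not depend on $\sigma_i$. We look for the minimizer at $Y_z$ in the form $u=ih+d$ and $w_j=ih-y_j-2d$, with $|d|\le\xi$.

At such a point, $\phi(x)=\sigma_ic_0$, $\phi'(x)=0$ and $|\omega_j|\le c_0/3$. The residuals satisfy $s=u$ and $s-\hat g_j=3d$. We check the three types of optimality conditions.

- In $u$, the condition is $s=u$, which holds.
- In $w_j$, it reads
$$3d=\xi\Big(\omega_j+\sigma_ic_0\cos\omega_j\prod_{l\ne j}\sin\omega_l\Big).$$
The product is $\pm1$. The right side has absolute value in $[2\delta,\xi]$, and its sign flips with $\sigma_i$. The intermediate value theorem provides a solution $d\in[-\xi,\xi]$.
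- In $w_l$ with $l\ne j$, the quantity $s-\hat g_l=u-y_l-w_l$ has the sign of $w_l$ and absolute value at least $2\eta$. The partial derivative of the smooth part of $\Omega$ has absolute value $\pi\xi/2<\eta$. Their difference thus lies in the normal cone of the constraint, as required.

All residuals are positive, and $2\eta>\delta$. Writing $a=\#\{l:y_l>y_j\}$, we obtain $\hat\pi_{-\delta}(z)=\hat\pi_\delta(z)$. This value equals $(1+a)/(n+1)$ for one choice of $\sigma_i$ and $(2+a)/(n+1)$ for the other. So $i$ is decisive for $\hat\pi$.

Each isolated $j$ provides at least $c_0\eta/(4h)\gtrsim(m\delta)^{-1/2}$ such integers, and different isolated indices provide different integers. Each $j\le m$ is isolated with probability at least $1-8m\eta=1/2$. Therefore
$$\mathbb EN\gtrsim\sqrt{m/\delta}\gtrsim\min\{T,\sqrt{nT}\}.$$

If $T\ge n/c$ with $c$ small, then $m=n$. Let $j$ index the $k$-th largest label, so that $a=k-1$. When $j$ is isolated, its integers $i$ are decisive for $\hat\Gamma$. Each adjacent uniform spacing is shorter than $4\eta$ with probability $1-(1-4\eta)^n\le1/4$. So $j$ is isolated with probability at least $1/2$, and $\mathbb EN\gtrsim\sqrt{T/n}$.

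*Part (b).* Take $m=1$, $h=\eta=8\delta/c_0$ and $y_1=0$, with $x_1^\top\beta=-u-w$ and $x_{n+1}^\top\beta=2u+w$. The other features are zero. Among their labels, $k-1$ equal $10$ and the rest equal $0$.

For $z=3ih\in[3,5]$, the optimality conditions hold at $u=ih-w/2$, where $w$ solves
$$3w/2=-\sigma_ic_0h\cos(w/h).$$
This equation has a solution with $c_0h/2\le|w|\le h/3$. Then $s=ih\in[1,5/3]$, $q=\hat g_1=ih+w/2$ and $\psi(z)=-w/2$. So $\psi(z)$ has the sign of $\sigma_i$ and absolute value at least $2\delta$. All these indices $i$ are decisive for $\hat\Gamma$, and their number is of order $T$. ∎
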